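\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\J}{\mathbf J}
\newcommand{\1}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{\large\textbf{Which Selection Mechanisms Allow Local Instruments\\ to Identify Treatment Effects?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Salani\'e (2018) showed that small movements in instruments identify marginal treatment effects when selection is governed by several threshold-crossing rules. We prove a converse. Let selection depend on $J$ analytic nonseparable rules, combined with a non-zero index, and on $J$ instruments with small support. If marginal treatment effects are point identified by any method, then they are identified by one explicit differential operator of order $J$. With two rules, or any number of symmetric rules, this happens if and only if every rule is threshold-crossing. With three rules we find all identified models: they form two families, each larger than the threshold-crossing class. In anonymous random utility models with four or more alternatives, identification is equivalent to additive separability.
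\end{abstract}

\section{Introduction}

The local instrumental variables (LIV) method of Heckman and Vytlacil (2005) recovers the effect of a treatment on those who are just indifferent to taking it. It needs only a small amount of continuous variation in an instrument. In exchange, it assumes that selection compares one unobservable with a threshold, which Vytlacil (2002) showed to be equivalent to the monotonicity condition of Imbens and Angrist (1994). Lee and Salani\'e (2018) carried the method over to multivalued treatments and multidimensional heterogeneity. They let treatment be a logical combination of $J$ rules $V_j<Q_j(Z)$, and they recover the marginal treatment effect (MTE) from a cross-derivative of order $J$.

Each of these rules is still restrictive. It requires all individuals to trade one instrument against another at the same rate. Is this a convenience, or does identification depend on it? The failure of a particular formula does not settle the question. Continuous instruments supply a continuum of moment conditions, and these might determine the MTE in some other way, such as an ill-posed inversion. Existing necessary conditions either assume that the instruments take finitely many values (Goff, 2024), or ask whether the parameter lies in the closure of the range of an operator (Navjeevan, Pinto and Santos, 2023).

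We answer the question for rules $g_j(V,W,Z)>0$, $j=1,\dots,J$, where $g$ is analytic and need not be separable or monotone. The vector $V$ collects an individual's $J$ scores at a baseline value of the instruments, and $W$ is further heterogeneity of any dimension. There are $J$ instruments, which vary over a small open set. Outcomes and the distribution of unobservables are nonparametric.

Our main theorem says that in this setting there is no route to identification other than differentiation. The rules determine one differential operator $L$ of order $J$. Either $L$ recovers the MTE everywhere, or the MTE is unidentified almost everywhere. In the second case no positively weighted average over nearby individuals is identified either, even if the rules and the distribution of types are known.

We then solve for the rules that make $L$ work.
\begin{itemize}
\item With two rules, identification holds if and only if both are threshold-crossing. The same is true for any number of symmetric rules. In these cases the model of Lee and Salani\'e cannot be enlarged.
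\item With three rules it can be enlarged, in exactly two ways. We give both normal forms and their estimands. They allow for some random coefficients.
\item With any number of rules, identification forces every rule to satisfy an exclusion restriction, and it forces heterogeneity in selection to have dimension exactly $J$.
\item In a nonseparable random utility model with three alternatives, identification is equivalent to threshold crossing in each pairwise comparison. With four or more alternatives treated anonymously, it is equivalent to additive separability.
\end{itemize}

The difficult step is to pass from identification to a differential operator. Identification only says that the parameter is a limit of linear estimands, whose coefficients could diverge. We prove an inequality that bounds these coefficients in a space of analytic functionals, and then show that their limit has finite order.

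The results have limits. They use analyticity of the rules, small support, and as many instruments as rules. Like the main theorem of Lee and Salani\'e, they take the rules as known and assume a non-zero index. For $J\ge4$ asymmetric rules we give a necessary and sufficient condition that can be checked in any given model, but no list of normal forms.

Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:apps} gives applications and Section~\ref{sec:lit} discusses related work. Section~\ref{sec:proof} proves the main theorem, and the Appendix contains the remaining proofs.

\section{The Model and our Assumptions}\label{sec:model}

The treatment $D$ takes finitely many values $k$, with indicators $D_k$ and potential outcomes $Y_k$. We observe $Y=\sum_kY_kD_k$, $D$, and instruments $Z\in\mathbb R^J$, where $J\ge2$. Covariates are held fixed. We write $\J=\{1,\dots,J\}$, $|\cdot|$ for the maximum norm of a vector, and $|\alpha|$ for the order of a multi-index. The Heaviside function is $H(t)=\1(t>0)$, and $\delta$ is the Dirac mass.

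Two examples show what is at stake. In both, $V$ ranges over $(-1,1)^J$.

\begin{example}[Double Hurdle with Heterogeneous Slopes]\label{ex:1}
For a known $\epsilon\in(-1,1)$, let
\[
D=1\iff V_1<Z_1+(1+\epsilon V_2)Z_2\ \text{ and }\ V_2<Z_2 .
\]
Everyone responds in the same direction to each instrument. When $\epsilon=0$, a cross-derivative identifies the MTE. We will see that when $\epsilon\ne0$ and $Z$ has small support, nothing does. \qed
\end{example}

\begin{example}[Triple Hurdle with a Random Coefficient]\label{ex:2}
Let
\[
D=1\iff V_1+V_2Z_3<Z_1,\quad V_2<Z_2,\quad V_3<Z_3 .
\]
The first rule is not threshold-crossing. Raising $Z_3$ helps some individuals to pass it and makes others fail. Yet the MTE is identified however small the support of $Z$ is. \qed
\end{example}

\subsection{The Selection Mechanism}

An individual's type is $(V,W)\in\cV\times\cW$. Here $\cV$ is a bounded, convex, open neighborhood of $0$ in $\mathbb R^J$. The set $\cW$ is a compact connected metric space, possibly a single point. Treatment is a function of $(V,W,Z)$. We fix a treatment value $k$.

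\begin{assumption}[Selection Mechanism]\label{a:sel}
$D_k=\cD(S_1,\dots,S_J)$, where $\cD:\{0,1\}^J\to\{0,1\}$ and $S_j=H(g_j(V,W,Z))$. The functions $\cD$ and $g=(g_1,\dots,g_J)$ are known, and
\begin{itemize}
\item[(i)] $g$ is real, and extends to a continuous function of $(v,w,z)$ that is holomorphic in $(v,z)$ on a fixed complex neighborhood of $\overline\cV\times\{0\}$;
\item[(ii)] $g(v,w,0)=-v$;
\item[(iii)] $\partial_zg(0,w,0)$ is invertible for every $w$.
\end{itemize}
\end{assumption}

Condition (ii) defines $V_j$ as the individual's shortfall on rule $j$ at the baseline $z=0$. Condition (iii) is instrument relevance. Treating the rules as known strengthens our negative results. To use the positive results one must first learn the rules, as in Section~3.2 of Lee and Salani\'e (2018).

Fix a non-constant function $G$ of the outcome, and a probability measure $\pi$ with full support on $\cW$.

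\begin{assumption}[Independence and Regularity]\label{a:reg}
$Z$ is independent of the potential outcomes and $(V,W)$ jointly. The pair $(V,W)$ has a density $f$ with respect to $dv\,d\pi(w)$, bounded above and away from zero. The function $E[|G(Y_k)|\mid V,W]$ is bounded. Both $f$ and $M_k(v,w)=E[G(Y_k)\mid V=v,W=w]$ are continuous in $v$.
\end{assumption}

\begin{assumption}[Small Support]\label{a:small}
The support of $Z$ is the closure of $\cZ=(-\zeta,\zeta)^J$, where $0<\zeta\le\zeta_0$.
\end{assumption}

The constant $\zeta_0>0$ depends only on $g$ and $\cV$. It is chosen in Section~\ref{sec:proof}.

\subsection{Indices and Tipping Points}

Following Lee and Salani\'e, we write $\cD$ as a multilinear polynomial,
\[
\cD(S)=\sum_{I\subset\J}c_IS^I,\qquad S^I=\prod_{j\in I}S_j,
\]
and call $c=c_\J$ the \emph{index} of the treatment.

\begin{assumption}[Non-zero Index]\label{a:index}
$c\ne0$.
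\end{assumption}

This covers hurdle models, their model of two-way flows, and each alternative of a discrete choice model. Assumptions \ref{a:sel}--\ref{a:index} are maintained throughout.

For small $\zeta_0$ and $z\in\cZ$, the equation $g(v,w,z)=0$ has a unique solution $v(z,w)\in\cV$. The map $z\mapsto v(z,w)$ is a diffeomorphism onto its image; let $\gamma(z,w)=|\det\partial_zv(z,w)|$. If $V=v(x,W)$ for some $x\in\cZ$, we call $X=x$ the individual's \emph{tipping point}. It is the value of the instruments that puts her on all $J$ margins at once. Our parameter is
\begin{equation}\label{eq:m}
m_k(z)=E[G(Y_k)\mid X=z]=\frac{\int (fM_k)(v(z,w),w)\,\gamma(z,w)\,d\pi(w)}{\int f(v(z,w),w)\,\gamma(z,w)\,d\pi(w)} .
\end{equation}
The MTE between treatments $k$ and $k'$ is $m_k-m_{k'}$. With rules $V_j<Q_j(Z)$, the event $X=z$ is $V=Q(z)$, so this is the parameter of Lee and Salani\'e.

A \emph{structure} is a joint distribution of potential outcomes, types and instruments that satisfies our assumptions. A parameter is \emph{identified} if it takes the same value in any two structures with the same distribution of $(Y,D,Z)$. A structure is \emph{interior} if the conditional laws of $Y_k$ given $(V,W)$ all dominate one measure under which $G$ is not almost everywhere constant. For a binary outcome, this says that its conditional probability stays away from 0 and 1.

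We often label types by $(x,w)$ and write $g_j(x,w,z)$. A statement holds \emph{near the origin} if it holds for all $w$, and all $x$ and $z$ in some neighborhood of $0$.

\begin{definition}
Rule $j$ is \emph{threshold-crossing} if there is an analytic function $Q_j$ with $dQ_j(0)\neq0$ such that, near the origin,
\[
S_j=\1(U_j<Q_j(Z)),\qquad U_j=Q_j(X).
\]
\end{definition}

\begin{definition}
The rules are \emph{symmetric} if for each transposition $\tau$ of $\J$ there are $w,w'\in\cW$ and an analytic local diffeomorphism $\phi$ fixing $0$ such that, for all $j$ and all small $(x,z)$, the numbers $g_{\tau(j)}(\phi(x),w',\phi(z))$ and $g_j(x,w,z)$ have the same sign.
\end{definition}

For instance, the rules are symmetric if permuting the coordinates of $v$ and $z$ permutes the $g_j$. Symmetry does not restrict the distribution of types.

\section{Identification Results}\label{sec:results}

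\subsection{Identification and Differentiation}

\begin{definition}
An \emph{LIV operator} is a linear differential operator $L$ on $\cZ$, of order at most $J$ and with analytic coefficients, such that for all $w\in\cW$, $z\in\cZ$ and $b\in C_c^\infty(\cV)$,
\begin{equation}\label{eq:liv}
L\int S^I(v,w,z)\,b(v)\,dv=
\begin{cases}0&\text{if }I\ne\J,\\ \gamma(z,w)\,b(v(z,w))&\text{if }I=\J.\end{cases}
\end{equation}
\end{definition}

In short, $LS^I=0$ for $I\ne\J$, and $LS^\J=\delta(z-X)$. This is a condition on selection alone. It says that one contrast of potential treatments isolates the marginal individuals and gives zero weight to everyone else.

\begin{theorem}[Identification is differentiation]\label{thm:main}
There is $\zeta_0>0$ such that the following are equivalent:
\begin{itemize}
\item[(i)] $m_k(z)$ is identified for all $z$ in a subset of $\cZ$ of positive Lebesgue measure;
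\item[(ii)] $m_k(z)$ is identified for all $z\in\cZ$;
\item[(iii)] an LIV operator $L$ exists.
\end{itemize}
In that case $L$ is unique, it has order exactly $J$, and
\begin{equation}\label{eq:formula}
m_k(z)=\frac{L\,E[G(Y)D_k\mid Z=z]}{L\,\Pr(D=k\mid Z=z)} .
\end{equation}
\end{theorem}

\begin{proof}See Section~\ref{sec:proof}.\end{proof}

The derivatives in \eqref{eq:formula} are taken in the sense of distributions; the numerator and denominator are continuous functions. We say that $m_k$ is identified when the three conditions hold.

Condition (iii) can be checked directly. Step~1 of the proof computes the only possible $L$ from a triangular linear system, and reduces (iii) to finitely many differential identities in $g$. These do not involve $\cD$. Hence all treatments built from the same rules with a non-zero index are identified or unidentified together.

When identification fails, it is not because we condition on an event of probability zero.

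\begin{corollary}[Local averages]\label{cor:avg}
Suppose that no LIV operator exists. Then almost every $z\in\cZ$ has a neighborhood $N$ with the following property. At every interior structure, the identified set for $m_k(z)$ contains a non-degenerate interval. So does the identified set for $E[\varpi(X)G(Y_k)]/E[\varpi(X)]$, for every bounded weight $\varpi\ge0$ that vanishes outside $N$ and has positive mean. This remains true if the distribution of $(V,W)$ is known.
\end{corollary}

\begin{proof}See Step~3 in Section~\ref{sec:proof}.\end{proof}

The proof changes only the law of $Y_k$. Therefore the same conclusions hold for the MTE and for the corresponding local average treatment effects between $k$ and any other treatment.

\subsection{Which Rules Are Identified?}

For $I\subset\J$, define the \emph{margin} $F_I(x,w)=\{z:g_j(x,w,z)=0\text{ for }j\in I\}$. We view vector fields on $\cZ$ as first-order differential operators.

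\begin{theorem}[Common directions]\label{thm:dir}
Suppose that $m_k$ is identified. Then near the origin:
\begin{itemize}
\item[(i)] each $S_j$ depends on the type only through $X$, so that we may write $F_I(x)$;
\item[(ii)] there are pointwise independent analytic vector fields $A_1,\dots,A_J$ such that $L-A_1\cdots A_J$ has order less than $J$;
\item[(iii)] for each $I\ne\J$, there is $i\notin I$ such that $A_i$ is tangent to $F_I(x)$ for every $x$.
\end{itemize}
\end{theorem}

\begin{proof}See Appendix~\ref{app:dir}.\end{proof}

Part (i) says that $W$ plays no role in selection once $X$ is given. Part (iii) is a family of exclusion restrictions. After a change of variables in $Z$, which may depend on $I$, there is an instrument that moves nobody off the margin $F_I$.

\begin{theorem}[Necessity of threshold crossing]\label{thm:thr}
Suppose that $J=2$, or that the rules are symmetric. Then $m_k$ is identified if and only if every rule is threshold-crossing.
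\end{theorem}

\begin{proof}See Appendix~\ref{app:thr}.\end{proof}

The ``if'' part is essentially Theorem~3.1 of Lee and Salani\'e (2018), and holds for every $J$. The ``only if'' part is new. It fails for three asymmetric rules, and the next theorem describes all the exceptions.

\begin{theorem}[Three rules]\label{thm:three}
Let $J=3$. Then $m_k$ is identified if and only if, after relabeling the rules and making an analytic change of variables in the instruments, one of the following holds near the origin:
\begin{align*}
\text{\rm(A)}\quad& S_3=\1(X_3<Z_3),& S_j&=\1\big(Q_j(X)<Q_j(Z_1,Z_2,X_3)\big),\quad j=1,2;\\
\text{\rm(B)}\quad& S_3=\1(X_3<Z_3),& S_j&=\1\big(Q_j(X_1,X_2,Z_3)<Q_j(Z)\big),\quad j=1,2.
\end{align*}
Here $Q_1,Q_2$ are arbitrary analytic functions with $\Delta=|\det\partial(Q_1,Q_2)/\partial(z_1,z_2)|\neq0$. In these variables, the LIV operators are
\[
L_A=\Delta\,\frac{\partial^2}{\partial Q_1\partial Q_2}\,\frac{\partial}{\partial z_3},
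\qquad
L_B=\frac{\partial}{\partial z_3}\circ\Delta\,\frac{\partial^2}{\partial Q_1\partial Q_2},
\]
where $\partial/\partial z_3$ holds $(z_1,z_2)$ fixed, and $\partial/\partial Q_j$ refers to the coordinates $(Q_1,Q_2,z_3)$.
\end{theorem}

\begin{proof}See Appendix~\ref{app:three}.\end{proof}

In family (A), the unobservable of the third rule may change how the other two rules respond to the instruments, provided that its instrument is excluded from them. In family (B) the roles are reversed. The third instrument may interact with the unobservables of the other two rules, provided that the third unobservable is excluded from them. Threshold-crossing models belong to both families: take $Q_1,Q_2$ free of $z_3$.

\section{Applications}\label{sec:apps}

\subsection{Hurdle Models}

In Example~\ref{ex:1}, an individual on the margin of the first rule trades $Z_1$ against $Z_2$ at the rate $1+\epsilon V_2$. Threshold crossing requires this rate to be common to all individuals who are on that margin at a given $z$. By Theorem~\ref{thm:thr}, the MTE is identified if and only if $\epsilon=0$.

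Small support matters here. Suppose instead that $Z$ has support $\mathbb R^2$, and let $b=fM_1$. The Fourier transform in $z_1$ of $\partial_1E[G(Y)D\mid Z=z]$ is
\[
\int_{-1}^{z_2}e^{i\lambda(1+\epsilon v_2)z_2}\,\hat b(\lambda,v_2)\,dv_2 .
\]
This Volterra equation determines $b$ for every $\epsilon$, and the same argument applies to $f$ and $fM_0$. So in this example, threshold crossing is exactly what allows one to do without large support.

Next take linear rules $V_j<\Gamma_j\cdot Z$, where the random matrix $W=\Gamma$ ranges over a compact connected set of invertible matrices. If $m_k$ is identified, Theorem~\ref{thm:dir}(iii) with $I=\J\setminus\{i\}$ gives $\Gamma_j\cdot A_i(0)=0$ for $j\neq i$. Each row $\Gamma_j$ then has a non-random direction. For any $J$, these rules give identification only if they are threshold-crossing.

\subsection{Sequential Selection}

Example~\ref{ex:2} belongs to family (B), in the variables $(z_1-z_2z_3,z_2,z_3)$. In the original variables, its LIV operator is $L=(\partial_3+z_2\partial_1)\partial_1\partial_2$. Hence
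\[
E[G(Y_1)-G(Y_0)\mid V=(z_1-z_2z_3,z_2,z_3)]
=\frac{(\partial_3+z_2\partial_1)\partial_1\partial_2\,E[G(Y)\mid Z=z]}{(\partial_3+z_2\partial_1)\partial_1\partial_2\,\Pr(D=1\mid Z=z)} .
\]
The first two derivatives select individuals with $V_2=z_2$. Their coefficient on $Z_3$ is then known, and the last derivative compensates for it.

The same idea produces identified models with any number of rules. Take one block of rules in $(X'',Z'')$ with LIV operator $L''$. Take another block in $(X',Z')$ that depends analytically on a parameter $p$, with LIV operator $L'_p$. If we set $p=X''$, then $L'_{z''}L''$ is an LIV operator for the combined system. If we set $p=Z''$, then $L''L'_{z''}$ is. Both claims follow by applying the two factors in turn to $S^I$.

\subsection{Discrete Choice}

Let individuals choose among alternatives $0,1,\dots,J$ by maximizing utilities $u_k(V,W,Z)$. Suppose that the differences $g_j=u_j-u_0$ satisfy Assumption~\ref{a:sel}(i)--(iii), and that Assumption~\ref{a:reg} holds for every $k$. Choosing $k$ means passing the $J$ hurdles $u_k>u_i$, $i\ne k$. After a linear transformation of $V$, our results apply to each $k$. The tipping point is the same for all $k$: it is where all utilities tie.

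Call the model \emph{anonymous} if for each transposition of the alternatives there are $w,w'$ and an analytic local diffeomorphism $\phi$ fixing $0$ such that type $(\phi(x),w')$ at $\phi(z)$ ranks the alternatives as type $(x,w)$ does at $z$, with the two labels exchanged.

\begin{theorem}[Random utility]\label{thm:rum}
\mbox{}
\begin{itemize}
\item[(i)] With three alternatives, all MTEs are identified if and only if each of the three pairwise comparisons is threshold-crossing.
\item[(ii)] In an anonymous model with four or more alternatives, all MTEs are identified if and only if there are analytic functions $R_k$ such that, near the origin, individuals rank the alternatives by $R_k(Z)-U_k$, with $U_k=R_k(X)$.
\end{itemize}
\end{theorem}

\begin{proof}See Appendix~\ref{app:rum}.\end{proof}

The condition in (i) is weaker than additivity. Take any analytic $Q$ with $\partial_1Q>0>\partial_2Q$. Integrating along the segment from $x$ to $z$ gives $Q(z)-Q(x)=a_1(z_1-x_1)-a_2(z_2-x_2)$, with positive analytic $a_j(x,z)$. The utilities $u_0=0$ and $u_j=a_j(z_j-x_j)$ have thresholds $z_1$, $z_2$ and $Q(z)$. An additive representation would require $\partial_1\partial_2\log|\partial_1Q/\partial_2Q|=0$, which fails for $Q=z_1-z_2+z_1^2z_2$.

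\section{Relation to the Existing Literature}\label{sec:lit}

\subsection{Threshold Crossing and Discrete Choice}

We take from Lee and Salani\'e (2018) the multilinear expansion, the index, and the use of a derivative of order $J$. Heckman, Urzua and Vytlacil (2008), Mountjoy (2022) and Tsuda (2022) give sufficient conditions for identifying marginal effects in unordered choice models. Tsuda notes that the pairwise utility differences do not have the full joint support that Lee and Salani\'e require. We avoid this difficulty by describing each alternative with its own $J$ rules. Kamat, Norris and Pecenco (2023) compute bounds in threshold-crossing models with discrete instruments. These papers start from a structure on selection, whereas we derive it from identification.

\subsection{Necessary Conditions}

Vytlacil (2002) derives threshold crossing from a behavioral axiom. Mogstad, Torgovitsky and Walters (2021) show that with several instruments this axiom amounts to homogeneous choice behavior. Theorem~\ref{thm:thr} shows that the MTE needs such homogeneity, one rule at a time.

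The closest results are those of Goff (2024) and Navjeevan, Pinto and Santos (2023). For finitely many instrument values, Goff proves that a subgroup mean is identified without restrictions on outcomes if and only if the subgroup's indicator is a linear combination of potential treatments. See also Heckman and Pinto (2018). Condition \eqref{eq:liv} is a continuous counterpart, but its necessity does not follow by linear algebra. Navjeevan, Pinto and Santos allow continuous instruments and characterize identification by membership in the closure of the range of a linear map. Step~3 of our proof is a duality argument of that kind. Our contribution is to show that a parameter $m_k(z)$ in this closure is given by a derivative of order $J$, and to solve the resulting equations for the rules.

\subsection{Nonseparable Selection}

Klein (2010) studies the bias of LIV under local departures from monotonicity. Gautier and Hoderlein (2011) obtain identification with random coefficients, using instruments with rich support. Ura and Zhang (2024) give bounds under general multidimensional heterogeneity. Corollary~\ref{cor:avg} describes when one of these last two approaches, or a restriction on outcomes, is needed.

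\subsection{Integral Geometry}

The observed moments are integrals over curved orthants. Ambartsoumian and Latifi Jebelli (2016) invert the corresponding transform for a fixed straight cone by differentiation. Gelfand, Gindikin and Shapiro (1979) ask which families of curves admit a local inversion formula. That question is analogous to solving \eqref{eq:liv}; we do not assume that a formula exists. Non-uniqueness from partial data is classical for the Radon transform (Natterer, 1986). The role of the number of alternatives in Theorem~\ref{thm:rum} parallels Debreu's (1960) theorem on additive utility, and the last step of its proof is the separability argument of Leontief (1947).

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Step 1 constructs the only possible LIV operator, and Step 2 shows that it gives identification. Step 3 reduces the converse to Proposition~\ref{prop:key}, which Steps 4 to 7 prove.

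For fixed $w$, write
\[
Rb(z)=\int\cD(S(v,w,z))\,b(v)\,dv .
\]
If $b\in C_c^\infty(\cV)$, the change of variables $y=g(v,w,z)$ shows that $Rb$ is smooth. Let $\cD_I$ be the derivative of the polynomial $\cD$ in all the variables in $I$. It depends only on the other variables. Its top coefficient is $c\neq0$, so \emph{each $\cD_I$ is non-zero at some vertex of the cube}. A \emph{jet functional} at $z$ is a map $\ell:\varphi\mapsto\sum_{|\alpha|\le J}\ell_\alpha\partial^\alpha\varphi(z)$.

\medskip
{\bf Step 1: the candidate operator.}

For small $\zeta_0$, there is an open convex set $\mathcal C$ that contains every $g(\overline\cV,w,z)$ and on which $y=g(v,w,z)$ can be inverted analytically in $(y,z)$. Let $\ell$ be a jet functional at $z$. By the chain rule,
\[
\ell\big[F(g(v,w,\cdot))\big]=\sum_{|\alpha|\le J}a_\alpha(y)\,\partial^\alpha F(y),\qquad y=g(v,w,z),
\]
with $a_\alpha$ analytic on $\mathcal C$. This holds for smooth $F$, and hence for distributions. The function $a_\alpha$ involves only the coefficients of $\ell$ of order at least $|\alpha|$. If $\ell$ has order at most $n$, then
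\begin{equation}\label{eq:symb}
\sum_{|\alpha|=n}a_\alpha(y)\eta^\alpha=\sum_{|\alpha|=n}\ell_\alpha\Big(\sum_j\eta_j\,\partial_zg_j\Big)^\alpha .
\end{equation}

Let $H^I=\prod_{j\in I}H(y_j)$. By Leibniz's rule we can write, uniquely,
\[
E_I:=\sum_{\operatorname{supp}\alpha=I}a_\alpha\,\partial^\alpha H^I=\sum_{\beta\in\mathbb N^I,\ |\beta|+|I|\le J}e_{I,\beta}(y_{-I})\,\partial^\beta\delta(y_I).
\]
Here $e_{I,\beta}$ is the restriction to $y_I=0$ of $a_{\beta+1_I}$ plus derivatives of $a_\alpha$'s of higher order. We have
\begin{equation}\label{eq:strata}
\ell\,\cD(S)=\sum_I\cD_I(H(y_{-I}))\,E_I,\qquad \ell\,S^I=\sum_{I'\subset I}H^{I\setminus I'}E_{I'} .
\end{equation}

\begin{lemma}\label{lem:strata}
For given $w$, $z$ and $\ell$, the following are equivalent:
\begin{itemize}
\item[(a)] $\ell(Rb)=c\,\gamma(z,w)\,b(v(z,w))$ for all smooth $b$ supported in some neighborhood of $v(z,w)$;
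\item[(b)] $\ell$ satisfies \eqref{eq:liv} at $(w,z)$;
\item[(c)] $e_{I,\beta}\equiv0$ for $I\ne\J$, and $e_{\J,0}=|\det\partial_zg|$ at $v(z,w)$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\gamma=|\det\partial_zg|/|\det\partial_vg|$, equation \eqref{eq:strata} shows that (c) implies (b). Clearly (b) implies (a).

Assume (a). We show that $E_I=0$ for $I\ne\J$ by induction on $|I|$. Take a small $y$ with $y_I=0$ and all other coordinates non-zero, in an orthant where $\cD_I\ne0$. Near this point only the terms $I'\subset I$ contribute to $\ell\,\cD(S)$, and those with $I'\neq I$ vanish by induction. So every $e_{I,\beta}$ vanishes on an open set. It then vanishes on the whole convex slice $\mathcal C\cap\{y_I=0\}$. What remains is $\ell\,\cD(S)=cE_\J$, which gives $e_{\J,0}$.
\end{proof}

Fix $w_0\in\cW$ and evaluate the equations in (c) at $y=0$. They form a square linear system in the $\ell_\alpha$. The system is block triangular by order. By \eqref{eq:symb} its diagonal blocks are invertible, since $\partial_zg$ is. Its solution is analytic in $z$ and defines an operator $L$, whose order is $J$ because $e_{\J,0}\neq0$. Any LIV operator must equal $L$.

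Let $\cZ^*$ be the set of $z$ at which $L$ satisfies (c) for every $w$. It is the common zero set of a family of analytic functions on $\cZ$. So either $\cZ^*=\cZ$ and $L$ is an LIV operator, or $\cZ^*$ has measure zero and there is none.

\medskip
{\bf Step 2: (iii) implies (ii).}

By \eqref{eq:liv}, $L(Rb)(z)=c\,\gamma(z,w)\,b(v(z,w))$ for smooth compactly supported $b$. By bounded, locally uniform approximation, this extends to bounded continuous $b$ as an identity between distributions on $\cZ$. Independence gives
\[
E[G(Y)D_k\mid Z=z]=\int R(fM_k)(z)\,d\pi(w),\qquad \Pr(D=k\mid Z=z)=\int Rf(z)\,d\pi(w).
\]
Applying $L$ and comparing with \eqref{eq:m} gives \eqref{eq:formula}. That (ii) implies (i) is trivial.

\medskip
{\bf Step 3: duality.}

Call a finite linear combination of evaluations at points of $\cZ$ a \emph{contrast}.

\begin{proposition}\label{prop:key}
There is $\zeta_0>0$ such that the following holds for all $\zeta\le\zeta_0$, $z_0\in\cZ$ and $w\in\cW$. Suppose that contrasts $\ell_n$ satisfy
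\[
\big|\ell_n(Rb)-c\,\gamma(z_0,w)\,b(v(z_0,w))\big|\le\varepsilon_n\|b\|_{C^J}\quad\text{for all }b\in C_c^\infty(\cV),
\]
with $\varepsilon_n\to0$. Then $\ell_n$ converges on every polynomial to a jet functional $\ell$ at $z_0$, and $\ell$ satisfies Lemma~\ref{lem:strata}(a).
\end{proposition}

Let $\cH$ be the Sobolev space $H^J_0(\cV)$, which embeds in the bounded continuous functions. The dual of $L^1(\pi;\cH^*)$ is $L^\infty(\pi;\cH)$. Consider the elements of $L^1(\pi;\cH^*)$ given by
\[
K_z:w\mapsto\cD(S(\cdot,w,z)),\qquad T:w\mapsto c\,\gamma(z_0,w)\,\delta_{v(z_0,w)} .
\]

Suppose that $T$ is in the closed span of $\{K_z:z\in\cZ\}$. Passing to a subsequence, one sequence of contrasts satisfies the hypothesis of Proposition~\ref{prop:key} for almost every $w$. Its limit on polynomials does not depend on $w$. This limit satisfies Lemma~\ref{lem:strata}(c) for almost every $w$, and so for all $w$, by continuity and the full support of $\pi$. Therefore it equals $L$ at $z_0$, and $z_0\in\cZ^*$.

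Now let $z_0\notin\cZ^*$. By the Hahn--Banach theorem there is a bounded function $b(v,w)$, continuous in $v$, such that
\begin{equation}\label{eq:ghost}
\int Rb(z)\,d\pi(w)=0\ \text{ for all }z\in\cZ,\qquad \int b(v(z_0,w),w)\,\gamma(z_0,w)\,d\pi(w)>0 .
\end{equation}
Take an interior structure. There is a finite signed measure $\nu$ of total mass zero, with $\int G\,d\nu\neq0$ and finite, such that every conditional law of $Y_k$ dominates $|\nu|$. Add $t\,(b/f)(v,w)\,\nu$ to the law of $Y_k$ given $(V,W)=(v,w)$. Keep the law of $(V,W,Z)$ and the conditional laws of the other potential outcomes. For small $|t|$ this defines a structure.

By the first part of \eqref{eq:ghost}, the distribution of $(Y,D,Z)$ does not change. By the second part, $m_k(z_0)$ is a non-constant affine function of $t$. Hence (i) requires $\cZ^*$ to have positive measure, which implies (iii).

The second integral in \eqref{eq:ghost} is continuous in $z_0$, so for this $b$ it is positive on a neighborhood $N$. Every average in Corollary~\ref{cor:avg} therefore also moves with $t$. This proves the corollary.

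\medskip
{\bf Step 4: box integrals.}

We turn to Proposition~\ref{prop:key}. Fix $w$ and $z_0$. Use $-g(v,w,z_0)$ as the new $v$, and $-g(v(z,w),w,z_0)$ as the new $z$. Absorb the Jacobian of the first change into $b$. This multiplies $\varepsilon_n$ by a bounded factor and replaces $\gamma(z_0,w)$ with another positive constant $\gamma$. Now $z_0=0$, and
\[
g(v,z)=h(v,z)-v,\qquad h(v,0)=0,\qquad h(z,z)=z .
\]
The new $\cZ$ lies in a cube around $0$ whose radius is at most a constant times $\zeta$. We call this radius $\zeta$ from now on.

By compactness, there are $\rho\le1/4$ and $C_0\ge1$, independent of $w$ and of small $z_0$, with the following properties. The changes of variables and $h$ are holomorphic for $|v|,|z|<5\rho$. The real cube $|v|\le4\rho$ lies in $\cV$. For complex $|v|\le4\rho$ and $|z|\le\rho$,
\[
|h|\le C_0|z|,\qquad \|\partial_vh\|\le C_0|z| ,
\]
in the operator norm for $|\cdot|$. Put $\rho_1=\rho/(4JC_0)$.

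Let $I\subset\J$, $s\in[0,1]^I$, and take complex $|\tau|<4\rho$ and $|z|<\rho_1$. The system
\begin{equation}\label{eq:fix}
v_j=(1-s_j)\tau_j+s_jh_j(v,z)\quad(j\in I),\qquad v_j=\tau_j\quad(j\notin I)
\end{equation}
defines a contraction of $\{|v|\le4\rho\}$. Its solution $v$ is holomorphic in $(\tau,z)$, and
\begin{equation}\label{eq:jac}
\det\frac{\partial v_I}{\partial s}=\frac{\prod_{j\in I}(h_j(v,z)-\tau_j)}{\det(\mathrm{Id}-\operatorname{diag}(s)\,\partial_{v_I}h_I)} .
\end{equation}
The denominator has modulus at least $2^{-J}$, and is positive for real arguments. Define
\[
\cB_I[b](\tau,z)=\int_{[0,1]^I}b(v)\det\frac{\partial v_I}{\partial s}\,ds,\qquad \cB_\emptyset[b](\tau,z)=b(\tau).
\]

For real $(\tau,z)$, consider the set of $v_I$ such that each $v_j$ lies strictly between $\tau_j$ and $h_j$. On this set \eqref{eq:fix} is inverted by $s_j=(v_j-\tau_j)/(h_j-\tau_j)$, and \eqref{eq:jac} gives the sign of the Jacobian. Therefore
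\begin{equation}\label{eq:real}
\cB_I[b](\tau,z)=\int_{|v_I|\le4\rho} b(v_I,\tau_{-I})\prod_{j\in I}\big[S_j-H(\tau_j-v_j)\big]\,dv_I .
\end{equation}
For $t\in\mathbb C^{\J\setminus I}$, we write $\cB_I[b](t,z)$ for the value at $\tau=(0_I,t)$. In that case
\begin{equation}\label{eq:smallv}
|v_I|\le C_0|z|,\qquad |\det\partial v_I/\partial s|\le2^J .
\end{equation}

We need two identities. First, expand the multilinear polynomial $\cD(S)$ around $H(-v)$. For continuous $b$ supported in $|v|<4\rho$ and real $z$, \eqref{eq:real} gives
\begin{equation}\label{eq:R}
Rb(z)=\sum_I\int\cD_I(H(-t))\,\cB_I[b](t,z)\,dt .
\end{equation}
Second, write $S_j-H(\tau_j-v_j)=[S_j-H(-v_j)]+[H(-v_j)-H(\tau_j-v_j)]$ and expand the product over $j$. This gives
\begin{equation}\label{eq:box}
\cB_\J[b](\tau,z)=\sum_I\int_{\tau_{-I}}^0\cB_I[b](t,z)\,dt,
\end{equation}
where each $t_j$ runs along the segment from $\tau_j$ to $0$. If $b$ is entire, both sides are holomorphic, so \eqref{eq:box} also holds for complex $(\tau,z)$.

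\medskip
{\bf Step 5: exponentials are almost box integrals.}

Let $\xi\in\mathbb C^J$ satisfy $|\xi_1|=\dots=|\xi_J|=\Lambda>0$. Put $\tau_j=-\rho\Lambda/\xi_j$ and
\[
\Phi_\xi(z)=\xi_1\cdots\xi_J\;\cB_\J[e^{\xi\cdot v}](\tau,z).
\]
With $\sigma_j=1-s_j$, equation \eqref{eq:fix} and $h(z,z)=z$ give
\[
v_j-z_j-\sigma_j\tau_j=h_j(v,z)-h_j(z,z)-\sigma_jh_j(v,z).
\]
It follows first that $|v-z|\le4\rho|\sigma|$, and then that the right side has modulus at most $2C_0\rho_1|\sigma|$. Hence
\[
\operatorname{Re}\,\xi\cdot(v-z)\le-\tfrac12\rho\Lambda\sum_j\sigma_j .
\]
The Jacobian \eqref{eq:jac} is at most $(4\rho)^J$ in modulus. So $\Phi_\xi(z)=e^{\xi\cdot z}(1+q(z))$, with $|1+q|\le8^J$ on $|z|<\rho_1$. At $z=0$ the integral is explicit: $1+q(0)=(1-e^{-\rho\Lambda})^J$.

Choose $\Lambda_0$ with $Je^{-\rho\Lambda_0}\le1/8$. Then choose $r>0$ so small that, with $\kappa=eJr$,
\[
2\kappa<\rho_1,\qquad 8^J\big[(1-\kappa/\rho_1)^{-J}-1\big]\le1/8,\qquad e^{Jr\Lambda_0}\le2 .
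\]
By Cauchy's inequalities, the Taylor coefficients of $q$ satisfy
\begin{equation}\label{eq:q}
\sum_\alpha|q_\alpha|\,\kappa^{|\alpha|}\le1/4\qquad\text{whenever }\Lambda\ge\Lambda_0 .
\end{equation}

Call $\omega:[0,\infty)\to(0,\infty)$ a \emph{weight} if it is non-decreasing and $\omega(\Lambda+s)\le e^{Jrs}\omega(\Lambda)$ for $s\ge0$. For an entire function $\hat\ell$ on $\mathbb C^J$, put
\[
\|\ell\|_\omega=\sup_\xi|\hat\ell(\xi)|/\omega(|\xi|).
\]
When this is finite, Cauchy's inequalities on the polydisc of radius $|\alpha|/(Jr)$ around $\xi$ give
\begin{equation}\label{eq:cauchy}
|\partial^\alpha\hat\ell(\xi)|\le\kappa^{|\alpha|}\,\|\ell\|_\omega\,\omega(|\xi|).
\end{equation}
So $\ell(\varphi)=\sum_\alpha\varphi_\alpha\,\partial^\alpha\hat\ell(0)$ defines a functional on functions $\varphi=\sum_\alpha\varphi_\alpha z^\alpha$ holomorphic on $|z|<\rho_1$, with
\begin{equation}\label{eq:bdd}
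|\ell(\varphi)|\le2^J\,\omega(0)\,\|\ell\|_\omega\sup_{|z|\le2\kappa}|\varphi|,\qquad \ell(z^\alpha e^{\xi\cdot z})=\partial^\alpha\hat\ell(\xi).
\end{equation}
We write $\|\ell\|$ for the norm with weight $e^{r\Lambda}$; it is complete. We require $\zeta\le r/J$. Then every contrast is such a functional, with $\hat\ell(\xi)=\ell(e^{\xi\cdot z})$ and $\|\ell\|<\infty$.

\begin{lemma}\label{lem:laplace}
If $\|\ell\|_\omega<\infty$, then $\|\ell\|_\omega\le4\sup|\ell(\Phi_\xi)|/\omega(\Lambda)$. The supremum is over $\Lambda\ge\Lambda_0$ and $|\xi_1|=\dots=|\xi_J|=\Lambda$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the supremum. On the torus of radius $\Lambda\ge\Lambda_0$, \eqref{eq:q} and \eqref{eq:cauchy} give
\[
|\hat\ell(\xi)|\le|\ell(\Phi_\xi)|+\sum_\alpha|q_\alpha|\,|\partial^\alpha\hat\ell(\xi)|\le\big(\mathcal N+\tfrac14\|\ell\|_\omega\big)\,\omega(\Lambda).
\]
By the maximum principle the bound holds on the whole polydisc. For any $\xi$, take $\Lambda=\max(|\xi|,\Lambda_0)$, so that $\omega(\Lambda)\le2\omega(|\xi|)$. We get $\|\ell\|_\omega\le2\mathcal N+\frac12\|\ell\|_\omega$.
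\end{proof}

For $\alpha\in\mathbb N^I$, define the \emph{moments}
\[
\mu_{I,\alpha}(t)=\ell\big(\cB_I[v_I^\alpha](t,\cdot)\big).
\]
They are holomorphic on $|t|<4\rho$. With $C_1=2eJC_0$, \eqref{eq:smallv} and \eqref{eq:bdd} give
\begin{equation}\label{eq:triv}
|\mu_{I,\alpha}(t)|\le4^J\,\|\ell\|\,(C_1r)^{|\alpha|}.
\end{equation}
Expanding $e^{\xi_I\cdot v_I}$ in \eqref{eq:box} gives
\begin{equation}\label{eq:Phi}
\ell(\Phi_\xi)=\xi_1\cdots\xi_J\sum_I\sum_{\alpha\in\mathbb N^I}\frac{\xi_I^\alpha}{\alpha!}\int_{\tau_{-I}}^0e^{\xi_{-I}\cdot t}\,\mu_{I,\alpha}(t)\,dt .
\end{equation}
On these segments $|t|\le\rho$ and $|e^{\xi_{-I}\cdot t}|\le1$.

\medskip
{\bf Step 6: contrasts cannot diverge.}

\begin{lemma}\label{lem:apriori}
For all sufficiently small $\zeta$ there is a constant $C$ such that the following holds. If a contrast $\ell$ satisfies $|\ell(Rb)|\le\varepsilon\|b\|_{C^J}$ for all smooth $b$ supported in $|v|<4\rho$, then $\|\ell\|\le C\varepsilon$. The bound on $\zeta$ depends only on $J$, $\rho$ and $C_0$.
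\end{lemma}

\begin{proof}
We may assume that $0<\varepsilon\le\|\ell\|$. Constants $C$ below may depend on $\zeta$, but not on $\ell$, $\varepsilon$, $\alpha$ or $\Lambda$. For $\theta\in[0,1]$, put
\[
N_\theta(\alpha)=\varepsilon^\theta\|\ell\|^{1-\theta}\big(C_1\zeta^\theta r^{1-\theta}\big)^{|\alpha|}.
\]
This is non-increasing in $\theta$. For each $I$, choose an orthant on which $\cD_I(H(-t))\ne0$. Let $O_I$ be the open cube in this orthant where $\rho/2<|t_j|<\rho$ for all $j\notin I$.

\emph{Propagation of smallness.} There is $\theta\in(0,1)$, depending only on $J$ and $\rho$, with the following property. Let $F$ be holomorphic on $|t|<4\rho$ with $|F|\le1$. If $|\int\chi F|\le\eta\|\chi\|_{C^J}$ for all $\chi\in C_c^\infty(O_I)$, then $|F|\le C\eta^\theta$ on the complex polydisc $|t|\le\rho$.

To see this, let $\chi$ be a mollifier of small width $s$. Then $|F|\le C(\eta s^{-2J}+s)$ on a smaller real cube. Taking $s=\eta^{1/(2J+1)}$ bounds $F$ there by $C\eta^{1/(2J+1)}$; the claim is trivial if $\eta$ is not small. Now apply the two-constants theorem (Ransford, 1995, Section~4.3) in each variable in turn. It states that a holomorphic function bounded by $1$ on a disc, and by $\eta'\le1$ on a segment inside it, is bounded by a positive power of $\eta'$ on any compact subset. The power depends only on the three sets.

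\emph{Test functions.} Let $0\le\psi\le1$ be smooth, equal to $1$ on $[-C_0\zeta,C_0\zeta]$ and supported in $(-2C_0\zeta,2C_0\zeta)$. For $\chi\in C_c^\infty(O_I)$, take
\[
b(v)=\chi(v_{-I})\prod_{j\in I}\psi(v_j)\,v_j^{\alpha_j}.
\]
When $I=\J$, $\chi$ is the constant $1$. Insert $b$ in \eqref{eq:R}, with $|z|\le\zeta$. By \eqref{eq:smallv}, the term $I'$ only involves points with $|v_{I'}|\le C_0\zeta<\rho/2$. So it vanishes unless $I'\subset I$, and then $\psi(v_j)=1$ for $j\in I'$. Thus
\begin{equation}\label{eq:test}
\ell(Rb)=\sum_{I'\subset I}\int\cD_{I'}(H(-t))\,\chi(t_{-I})\prod_{j\in I\setminus I'}\psi(t_j)\,t_j^{\alpha_j}\;\mu_{I',\alpha_{I'}}(t)\,dt .
\end{equation}
The term $I'=I$ is a fixed non-zero multiple of $\int\chi\mu_{I,\alpha}$.

\emph{Induction.} We claim that
\begin{equation}\label{eq:ind}
|\mu_{I,\alpha}(t)|\le C\,N_{\theta^{|I|+1}}(\alpha)\qquad\text{for complex }|t|\le\rho .
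\end{equation}
Suppose that this holds for all proper subsets of $I$. Since $C_1>2C_0$,
\[
\|b\|_{C^J}\le C\|\chi\|_{C^J}(1+|\alpha|)^{J}(2C_0\zeta)^{|\alpha|}\le C\|\chi\|_{C^J}(C_1\zeta)^{|\alpha|}.
\]
So the left side of \eqref{eq:test} is at most $C\|\chi\|_{C^J}N_1(\alpha)$. In the terms $I'\ne I$, we have $|t_j|\le2C_0\zeta\le C_1\zeta$ for $j\in I\setminus I'$. By induction these terms are at most $C\|\chi\|_\infty N_{\theta^{|I|}}(\alpha)$. Therefore
\[
\Big|\int\chi\,\mu_{I,\alpha}\Big|\le C\|\chi\|_{C^J}N_{\theta^{|I|}}(\alpha).
\]
By \eqref{eq:triv}, propagation of smallness applies to $\mu_{I,\alpha}/(4^JN_0(\alpha))$. It gives the bound $CN_0^{1-\theta}(N_{\theta^{|I|}})^\theta=CN_{\theta^{|I|+1}}$. For $I=\J$ there is no variable $t$, and no propagation is needed. This proves \eqref{eq:ind}.

\emph{Conclusion.} Let $\vartheta=\theta^{J+1}$, and require $JC_1(\zeta/r)^\vartheta\le1/2$. This is the last condition on $\zeta_0$. By \eqref{eq:Phi} and \eqref{eq:ind},
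\[
|\ell(\Phi_\xi)|\le C\varepsilon^\vartheta\|\ell\|^{1-\vartheta}\Lambda^Je^{r\Lambda/2}\le C\varepsilon^\vartheta\|\ell\|^{1-\vartheta}e^{r\Lambda}.
\]
Lemma~\ref{lem:laplace} gives $\|\ell\|\le C\varepsilon^\vartheta\|\ell\|^{1-\vartheta}$. Since $\|\ell\|$ is finite, $\|\ell\|\le C\varepsilon$.
\end{proof}

\medskip
{\bf Step 7: the limit has finite order.}

Take $\ell_n$ as in Proposition~\ref{prop:key}. By Lemma~\ref{lem:apriori}, $\|\ell_n-\ell_{n'}\|\le C(\varepsilon_n+\varepsilon_{n'})$. So $\ell_n$ converges in norm to some $\ell$. By \eqref{eq:bdd} it converges on polynomials in the original instruments, and by \eqref{eq:triv} its moments converge uniformly.

Pass to the limit in \eqref{eq:test}. The left side tends to $c\gamma\,b(0)$, which is zero unless $I=\J$ and $\alpha=0$. By induction on $|I|$ and the identity theorem, the moments of $\ell$ are
\begin{equation}\label{eq:mom}
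\mu_{\J,0}=\gamma,\qquad \mu_{I,\alpha}\equiv0\ \text{ otherwise}.
\end{equation}
Then \eqref{eq:Phi} gives $\ell(\Phi_\xi)=\gamma\,\xi_1\cdots\xi_J$.

For each $\eta>0$, the function $\omega(\Lambda)=(1+r\Lambda)^J+\eta e^{r\Lambda}$ is a weight, and $\|\ell\|_\omega$ is finite. Lemma~\ref{lem:laplace} gives $\|\ell\|_\omega\le4\gamma r^{-J}$, whatever $\eta$ is. Letting $\eta\to0$,
\[
|\hat\ell(\xi)|\le4\gamma r^{-J}(1+r|\xi|)^J .
\]
By Liouville's theorem, $\hat\ell$ is a polynomial of degree at most $J$. That is, $\ell$ is a jet functional at $0$.

Finally, let $b$ be smooth and supported in $|v|<4\rho$. In the term $I$ of \eqref{eq:R}, expand $b$ in $v_I$ to order $J$. By \eqref{eq:smallv}, the remainders add up to a smooth function that is $O(|z|^{J+1})$, which $\ell$ annihilates. Then \eqref{eq:mom} gives $\ell(Rb)=c\gamma\,b(0)$. This is Lemma~\ref{lem:strata}(a), and it completes the proofs of Proposition~\ref{prop:key} and Theorem~\ref{thm:main}. \qed

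\appendix
\section{Additional Proofs}

All statements in this appendix hold near the origin. To prove identification, it suffices to find an analytic operator of order $J$ that satisfies \eqref{eq:liv} near the origin. Indeed, by Lemma~\ref{lem:strata} the set $\cZ^*$ then contains an open set, so it is all of $\cZ$. A change of variables in $z$ only multiplies such an operator by a Jacobian.

\subsection{Proof of Theorem~\ref{thm:dir}}\label{app:dir}

Let $p_L(z,\xi)$ be the principal symbol of $L$. When $|\beta|+|I'|=J$, the function $e_{I',\beta}$ is the restriction of $a_{\beta+1_{I'}}$. So Lemma~\ref{lem:strata}(c) and \eqref{eq:symb} imply that, for $I\ne\J$,
\begin{equation}\label{eq:char}
p_L\Big(z,\sum_{j\in I}\eta_j\,\partial_zg_j(x,w,z)\Big)=0\quad\text{for all }\eta,\text{ whenever }z\in F_I(x,w).
\end{equation}
At $x=z$ they also give $p_L(z,\sum_j\eta_j\partial_zg_j)=|\det\partial_zg|\,\eta_1\cdots\eta_J$.

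Thus $p_L(z,\cdot)$ is a product of $J$ linear forms. They are proportional to the vectors of the basis dual to $(\partial_zg_j(z,w,z))_j$. Factorization is unique and $\cW$ is connected, so the direction of each of these vectors does not depend on $w$. Take the dual basis at $w_0$ and rescale it by positive factors to obtain $A_1,\dots,A_J$ with $p_L=\prod_i\langle\xi,A_i\rangle$. This proves (ii). At $x=z$ and for every $w$, we have $A_ig_i>0$, and $A_ig_j=0$ for $i\neq j$.

Fix $w$ and a non-empty $I\ne\J$. The set $\mathcal M_I=\{(x,z):z\in F_I(x,w)\}$ is a connected analytic manifold. By \eqref{eq:char}, at each of its points one of the $J$ linear forms vanishes identically in $\eta$. That is,
\[
\prod_i\sum_{j\in I}(A_ig_j)^2=0\quad\text{on }\mathcal M_I .
\]
By analyticity one factor $i$ vanishes identically, and $i\notin I$ since $A_ig_i>0$. So $A_i$ is tangent to every $F_I(x,w)$. It is transversal to $\{g_i=0\}$. Hence
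\begin{equation}\label{eq:flow}
F_I(x,w)\text{ is swept out from }F_{I\cup\{i\}}(x,w)\text{ by the flow of }A_i .
\end{equation}

Starting from $F_\J(x,w)=\{x\}$, we see that the germ of the hypersurface $\mathcal M_{\{j\}}$ is determined by the vector fields and finitely many choices of indices. So it takes finitely many values as $w$ varies. The set of $w$ giving a particular germ is closed, since it is the set where $g_j$ vanishes on that germ. As $\cW$ is connected, the germ does not depend on $w$.

By compactness, these hypersurfaces are analytic graphs over one fixed neighborhood, so they coincide there. Since $A_jg_j>0$ for all $w$, the sign of $g_j$ does not depend on $w$ either. This proves (i), and with it (iii). \qed

\subsection{Proof of Theorem~\ref{thm:thr}}\label{app:thr}

Suppose that every rule is threshold-crossing. The $Q_j$ form a coordinate system by Assumption~\ref{a:sel}(iii). The operator $|\det\partial_zQ|\,\partial^J/\partial Q_1\cdots\partial Q_J$ satisfies \eqref{eq:liv}.

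Conversely, suppose that $m_k$ is identified, and that the span of $\{A_i:i\ne j\}$ is closed under brackets. By Frobenius' theorem these fields have a common analytic first integral $Q_j$, with $A_jQ_j>0$. By \eqref{eq:flow}, every point of $F_{\{j\}}(x)$ is reached from $x$ along flows of the $A_i$, $i\neq j$. So this hypersurface is $\{z:Q_j(z)=Q_j(x)\}$, and rule $j$ is threshold-crossing. When $J=2$ the span has dimension one, so the bracket condition is automatic.

Now let the rules be symmetric. Take $a\ne b$ and $I=\J\setminus\{a,b\}$. By Theorem~\ref{thm:dir}(iii), one of $A_a$ and $A_b$ is tangent to all the surfaces $F_I(x)$. The curves $F_{\J\setminus\{a\}}(x)$ and $F_{\J\setminus\{b\}}(x)$ are the integral curves of $A_a$ and $A_b$ through $x$. The map $\phi$ associated with the transposition $(ab)$ exchanges these two families of curves, and maps $F_I(x)$ to $F_I(\phi(x))$. So both fields are tangent to every $F_I(x)$, and therefore so is their bracket. The tangent plane to $F_I(x)$ at $x$ is spanned by $A_a$ and $A_b$. Hence $[A_a,A_b]$ lies in the span of $A_a$ and $A_b$, and the previous paragraph applies to every $j$. \qed

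\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}

\emph{Sufficiency.} In case (A), $\partial/\partial z_3$ annihilates $S^I$ if $3\notin I$. Otherwise it gives
\[
\delta(z_3-X_3)\prod_{j\in I\setminus\{3\}}H(Q_j(z)-Q_j(X)).
\]
Applying $\Delta\,\partial^2/\partial Q_1\partial Q_2$ then gives $\delta(z-X)$ if $I=\J$, and zero otherwise.

In case (B), $\Delta\,\partial^2/\partial Q_1\partial Q_2$ annihilates $S^I$ unless $\{1,2\}\subset I$. If $\{1,2\}\subset I$, it gives $\delta(z_1-X_1)\delta(z_2-X_2)S^{I\cap\{3\}}$. Applying $\partial/\partial z_3$ finishes the proof.

\emph{Necessity.} Let $\{a,b,d\}=\{1,2,3\}$. The surface $F_{\{d\}}(x)$ contains the integral curves of $A_a$ and $A_b$ through $x$. Call the pair $\{a,b\}$ \emph{twisted} if $A_a$, $A_b$ and $[A_a,A_b]$ are independent on a dense open set.

If the pair is not twisted, then by analyticity its span is closed under brackets. As in Appendix~\ref{app:thr}, rule $d$ is then threshold-crossing, and both fields are tangent to its margins. If the pair is twisted, exactly one of the two fields is tangent to all the $F_{\{d\}}(x)$. Draw an arrow $a\to b$ if that field is $A_b$.

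\emph{Claim 1: if $a\to b$, then $L=L'A_b$ for some second-order operator $L'$.}

Choose coordinates in which $A_b=\partial_3$, and write $L=L'\partial_3+P$, where $P$ involves only $\partial_1$ and $\partial_2$. Since $LS_d=0$ and $A_bS_d=0$, we have $PS_d=0$. Suppose that $P\ne0$. Then it has order at least one. As in \eqref{eq:char}, its principal symbol at $z$ vanishes on the normal to every surface $F_{\{d\}}(x)$ through $z$.

Take $x=\exp(-tA_b)z$. The surface passes through $z$, and its tangent plane there is spanned by $A_b$ and $\exp(tA_b)_*A_a$. The derivative of the last vector at $t=0$ is $[A_a,A_b]$. So for $z$ in a dense open set, the plane takes infinitely many positions as $t$ varies. All its normals have $\xi_3=0$. The principal symbol of $P$ is thus a form in $(\xi_1,\xi_2)$ that vanishes on infinitely many lines. It must be zero, a contradiction.

\emph{Claim 2: if $L=L'A_a=L''A_b$, then $\{a,b\}$ is not twisted.}

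Comparing principal symbols, $L'=A_dA_b+P'$ and $L''=A_dA_a+P''$, with $P'$ and $P''$ of order at most one. Hence
\[
A_d\,[A_a,A_b]=P'A_a-P''A_b .
\]
Evaluate the second-order symbols at the covector $\xi$ with $\langle\xi,A_a\rangle=\langle\xi,A_b\rangle=0$ and $\langle\xi,A_d\rangle=1$. We get $\langle\xi,[A_a,A_b]\rangle=0$, which proves the claim.

By the two claims, no arrow joins two heads of arrows. So there is no directed path of length two. Any three arrows on three vertices contain such a path, so some pair is not twisted. Label it $\{1,2\}$. The remaining arrows, if any, all point into $3$ or all point out of $3$.

Rule 3 is threshold-crossing. Choose coordinates in which $z_3$ is its threshold and $z_1,z_2$ are first integrals of $A_3$. The fields $A_1$ and $A_2$ are tangent to the planes where $z_3$ is constant. Choose $Q_1,Q_2$ with $A_2Q_1=A_1Q_2=0$ and $A_jQ_j>0$. Then $\Delta\ne0$. The integral curve of $A_2$ through $x$ is $\{z:z_3=x_3,\ Q_1(z)=Q_1(x)\}$, and that of $A_3$ is $\{z:z_1=x_1,\ z_2=x_2\}$.

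If no arrow points out of $3$, then $F_{\{1\}}(x)$ is swept out from the first curve by $A_3$. It is
\[
\{z:Q_1(z_1,z_2,x_3)=Q_1(x)\}.
\]
If no arrow points into $3$, it is swept out from the second curve by $A_2$. It is then
\[
\{z:Q_1(z)=Q_1(x_1,x_2,z_3)\}.
\]
The same holds for rule 2, with $Q_2$. The signs agree because $A_jg_j>0$ and $A_jQ_j>0$. These are forms (A) and (B). \qed

\subsection{Proof of Theorem~\ref{thm:rum}}\label{app:rum}

By the remark after Corollary~\ref{cor:avg}, all MTEs are identified if and only if all the $m_k$ are. Part (i) is Theorem~\ref{thm:thr} applied to each alternative. The ``if'' direction of (ii) holds because additive rankings are threshold-crossing.

For the converse, anonymity makes the $J$ rules for each alternative symmetric. By Theorem~\ref{thm:thr}, each comparison $u_i>u_j$ has a threshold $Q_{ij}$. Use $z_i=Q_{i0}$, $i=1,\dots,J$, as coordinates, and fix $w$. At $x=z$ we have $d_z(u_i-u_0)=\lambda_i(z)\,dz_i$, with $\lambda_i>0$. So $dQ_{ij}$ is a positive multiple of $\lambda_i\,dz_i-\lambda_j\,dz_j$. It follows that $Q_{ij}$ depends only on $(z_i,z_j)$, and so does $\lambda_i/\lambda_j=-\partial_iQ_{ij}/\partial_jQ_{ij}$.

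Since $J\ge3$, we can take a third index $n\notin\{0,i,j\}$. The ratio $\lambda_j/\lambda_n$ does not depend on $z_i$, so
\[
\partial_i\log(\lambda_i/\lambda_j)=\partial_i\log(\lambda_i/\lambda_n).
\]
The left side depends only on $(z_i,z_j)$ and the right side only on $(z_i,z_n)$. Both are therefore a function of $z_i$ alone, the same for all $j$. Write it as $(\log R_i')'$, with $R_i'(0)=\lambda_i(0)$. Then $\lambda_i/\lambda_j=R_i'(z_i)/R_j'(z_j)$, so $dQ_{ij}$ is a positive multiple of $d(R_i-R_j)$. With $R_0=0$, alternative $i$ is preferred to $j$ exactly when $R_i(Z)-R_i(X)>R_j(Z)-R_j(X)$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ambartsoumian, G., and M. J. Latifi Jebelli (2016): ``The V-line Transform with Some Generalizations and Cone Differentiation,'' arXiv:1612.05113.
\item Debreu, G. (1960): ``Topological Methods in Cardinal Utility Theory,'' in \emph{Mathematical Methods in the Social Sciences, 1959}, Stanford University Press.
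\item Gautier, E., and S. Hoderlein (2011): ``A Triangular Treatment Effect Model with Random Coefficients in the Selection Equation,'' arXiv:1109.0362.
\item Gelfand, I. M., S. G. Gindikin, and Z. Ya. Shapiro (1979): ``A Local Problem of Integral Geometry in a Space of Curves,'' \emph{Functional Analysis and Its Applications}, 13.
\item Goff, L. (2024): ``When Does IV Identification Not Restrict Outcomes?'' arXiv:2406.02835.
\item Heckman, J., and R. Pinto (2018): ``Unordered Monotonicity,'' \emph{Econometrica}, 86.
\item Heckman, J., S. Urzua, and E. Vytlacil (2008): ``Instrumental Variables in Models with Multiple Outcomes: The General Unordered Case,'' \emph{Annales d'\'Economie et de Statistique}, 91/92.
\item Heckman, J., and E. Vytlacil (2005): ``Structural Equations, Treatment Effects, and Econometric Policy Evaluation,'' \emph{Econometrica}, 73.
\item Imbens, G., and J. Angrist (1994): ``Identification and Estimation of Local Average Treatment Effects,'' \emph{Econometrica}, 62.
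\item Kamat, V., S. Norris, and M. Pecenco (2023): ``Identification in Multiple Treatment Models under Discrete Variation,'' arXiv:2307.06174.
\item Klein, T. (2010): ``Heterogeneous Treatment Effects: Instrumental Variables without Monotonicity?'' \emph{Journal of Econometrics}, 155.
\item Lee, S., and B. Salani\'e (2018): ``Identifying Effects of Multivalued Treatments,'' \emph{Econometrica}, 86; arXiv:1805.00057.
\item Leontief, W. (1947): ``Introduction to a Theory of the Internal Structure of Functional Relationships,'' \emph{Econometrica}, 15.
\item Mogstad, M., A. Torgovitsky, and C. Walters (2021): ``The Causal Interpretation of Two-Stage Least Squares with Multiple Instrumental Variables,'' \emph{American Economic Review}, 111.
\item Mountjoy, J. (2022): ``Community Colleges and Upward Mobility,'' \emph{American Economic Review}, 112.
\item Natterer, F. (1986): \emph{The Mathematics of Computerized Tomography}, Teubner and Wiley.
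\item Navjeevan, M., R. Pinto, and A. Santos (2023): ``Identification and Estimation in a Class of Potential Outcomes Models,'' arXiv:2310.05311.
\item Ransford, T. (1995): \emph{Potential Theory in the Complex Plane}, Cambridge University Press.
\item Tsuda, T. (2022): ``Treatment Effects with Multidimensional Unobserved Heterogeneity: Identification of the Marginal Treatment Effect,'' arXiv:2209.11444.
\item Ura, T., and L. Zhang (2024): ``Policy Relevant Treatment Effects with Multidimensional Unobserved Heterogeneity,'' arXiv:2403.13738.
\item Vytlacil, E. (2002): ``Independence, Monotonicity, and Latent Index Models: An Equivalence Result,'' \emph{Econometrica}, 70.
\end{list}

\end{document}
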